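# Nonlinear Hypergraph Diffusions Can Miss a Cluster from Every Small Seed Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph PageRank and related diffusions replace the graph Laplacian by a nonlinear operator. Their single-seed Cheeger guarantees assume that the target cluster contains seeds from which little mass escapes. On graphs this assumption follows from linearity. We show that it fails for every nonlinear hyperedge energy of degree two, and that the guarantees fail with it. For each such energy we construct bounded-degree hypergraphs on $n$ vertices with a set of conductance $n^{-\Omega(1)}$, on which the sweep cuts have conductance $\Omega(1)$ for every seed and all parameter values. For the standard diffusions, hyperedges of size at most three suffice. More generally, a cluster of conductance at most $\phi$ can be missed from every seed set smaller than a $\phi^{O(1)}$ fraction of the cluster. Among energies that treat the vertices of a hyperedge symmetrically, the clique expansion is therefore the only one with an unconditional single-seed guarantee.

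## 1 Introduction

A local clustering method is useful largely because it can start from very few seeds. On graphs this is a theorem. For any small set $S$, personalized PageRank from a typical vertex of $S$ has a sweep cut of conductance $O(\sqrt{\phi(S)\log \mathrm{vol}(S)})$ [2, 3]. The proof shows that little mass escapes when all of $S$ is seeded. It then writes that diffusion as an average of single-seed diffusions.

Liu, Veldt, Song, Li and Gleich [14] extended the method to hypergraphs by replacing each hyperedge with a directed gadget. Their local hypergraph quadratic diffusion (LHQD) is nonlinear, so the averaging step is unavailable. Their conductance theorem assumes instead that $S$ has a "good sampling strategy": a seed distribution whose expected leakage is within a constant factor of the leakage from seeding all of $S$. Analogous assumptions appear in [1, 13, 16]. *We ask whether a cluster of small conductance must contain a good seed at all.*

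There is reason to expect so when hyperedges have at most three vertices. The cut function is then exactly that of a graph, and the gadget energy is within a constant factor of that graph's Laplacian energy.

The answer is nevertheless no. We construct a bounded-degree hypergraph of this kind with a set of conductance $|V|^{-\Omega(1)}$. LHQD finds only cuts of constant conductance in it, whatever the seed and the parameters. PageRank on the equivalent graph finds a cut of conductance $|V|^{-\Omega(1)}$. The same failure occurs for every hyperedge energy that is a squared seminorm but not a quadratic form (Theorem 4.1).

**A motivating example.** Take a hyperedge $\{u,v,z\}$ and an edge $\{z,w\}$, both modeled by the gadget of [14] with $\delta=1$. If $w$ is held at $1$ and $u,v$ at $0$, then $u$ receives current $1/11$. If $u$ is held at $1$ and $v,w$ at $0$, then $w$ receives current $1/14$. In a linear network these currents would be equal.

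When a diffusion spreads from a few seeds through a sparse hypergraph, most such pieces have one terminal far above the other two. The diffusion then behaves like a random walk on a *directed* graph. We arrange the pieces so that this walk drifts to the few exits of the cluster from wherever it starts (§3).

**Summary of additional contributions.** The lower bound covers arbitrarily placed and weighted seed sets of size up to $\phi^{C}|S|$. We show that this is tight for LHQD up to the constant $C$ (§6). We also determine which symmetric energies have a single-seed guarantee (§4).

## 2 Notation and Preliminaries

Fix $k\ge3$. A *hyperedge energy* is a function $Q:\mathbb R^k\to\mathbb R$ that is the square of a seminorm and vanishes on constant vectors. We call it *nonlinear* if it is not a quadratic form.

A *$Q$-hypergraph* on $V$ has hyperedges of size two, called *edges*, and ordered hyperedges of size $k$. Repetition is allowed. The degree $d_u$ counts the hyperedges containing $u$, with repetition. We write $\mathrm{vol}(U)=\sum_{u\in U}d_u$, $M=\mathrm{vol}(V)$ and $\|x\|_d^2=\sum_u d_ux_u^2$. The difference between the largest and smallest entries of $z$ is $\mathrm{osc}(z)$.

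Cutting an edge costs $1$. Cutting a larger hyperedge is priced by any fixed splitting function that is positive exactly on the nontrivial splits. The conductance of $U$ is
$$\phi(U)=\frac{\mathrm{cut}(U)}{\min\{\mathrm{vol}(U),\mathrm{vol}(V\setminus U)\}}.$$

**Diffusions.** Let $\mathcal Q(x)=\sum_{\text{edges }uv}(x_u-x_v)^2+\sum_{|e|=k}Q(x_e)$. Given $\gamma,\mu\ge0$ and a vector $b\ge0$ whose support is a nonempty seed set $R$, a *diffusion* is any solution of
$$\underset{x\ge0}{\text{minimize}}\quad \tfrac12\mathcal Q(x)+\tfrac\gamma2\|x\|_d^2+\mu\, d^Tx-b^Tx. \tag{1}$$
Let $\Omega$ be the support of $x$. A *sweep set* is a nonempty prefix of $\Omega$ in decreasing order of $x$, with ties broken arbitrarily.

Problem (1) includes the following methods, after scaling the objective so that edges have unit weight.

- LHQD [14] has $b_u=\gamma d_u$ on $R$, $\mu=\kappa\gamma$, and, for $1\le\delta<\infty$, the energy
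$$Q_\delta(z)=\min_{x_a,x_b}\ \sum_j\big[(z_j-x_a)_+^2+(x_b-z_j)_+^2\big]+\delta(x_a-x_b)_+^2 .$$
- Hypergraph PageRank [13, 16] has $\mu=0$ and $Q=\mathrm{osc}^2$.
- Hyper-flow diffusion [7] has $\mu=1$, and $Q$ is a squared Lovász extension such as $\mathrm{osc}^2$.
- Norm-based PageRank [1] has $\mu=0$ and a general $Q$.

For $k=3$, the ratio $Q(1,0,-1)/Q(1,0,0)$ equals $3$ for every nonzero permutation-invariant quadratic energy. It equals $3+1/(2\delta+1)$ for $Q_\delta$ and $4$ for $\mathrm{osc}^2$, so these energies are nonlinear.

Put $\sigma_u=\gamma x_u+\mu$. We use only the following consequence of the optimality conditions. For some subgradient $g$ of $\frac12\mathcal Q$ at $x$,
$$b_u-g_u\le 2d_u\sigma_u\quad(u\in V),\qquad b_u-g_u\ge d_u\sigma_u\quad(u\in\Omega). \tag{2}$$
The factor $2$ also accommodates the approximate output of the push method of [14] with $\rho\ge1/2$, on taking $\mu=\kappa\gamma/2$.

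**Expanders.** By Friedman's theorem [8], for every even $r\ge4$ and all large $n$ there is a simple $r$-regular graph on $n$ vertices whose random walk matrix $\Pi$ satisfies
$$\big\|\Pi^t-\tfrac1n\mathbf 1\mathbf 1^T\big\|_2\le(3/\sqrt r)^t\qquad(t\ge0). \tag{3}$$
We call such a graph an *$r$-expander*.

## 3 Construction

Fix a nonlinear energy $Q$. We first embed one hyperedge in a small network that favors one direction. We then assemble copies of this network into a cluster.

### 3.1 Hyperedges as state-dependent edges

Every subgradient $g$ of $\frac12Q$ at $z$ satisfies $\mathbf 1^Tg=0$ and $\|g\|_1\le K\,\mathrm{osc}(z)$, for an integer $K\ge1$ that depends only on $Q$. Let
$$\tilde Q(z)=Q(z)+4K\sum_{i<j}(z_i-z_j)^2 .$$

**Lemma 3.1.** *Every subgradient of $\frac12\tilde Q$ at $z$ equals $\mathcal L'z$ for a graph Laplacian $\mathcal L'$ with all conductances in $[2K,6K]$.*

*Proof.* We may assume $z$ is not constant. Let $g$ be a subgradient of $\frac12Q$ at $z$. The pairs with $|z_i-z_j|\ge\mathrm{osc}(z)/2$ form a connected graph on $[k]$. Route $g$ along a spanning tree of this graph. Each tree edge carries at most $\|g\|_1$, so its flow is $\eta_{ij}(z_i-z_j)$ with $|\eta_{ij}|\le2K$. Use the conductances $4K+\eta_{ij}$, with $\eta_{ij}=0$ off the tree. ∎

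### 3.2 Valves

Let $P$ be a positive rational $k\times3$ matrix with unit row sums and columns $P_1,P_2,P_3$. Let $N$ be a common denominator of its entries. A *valve* has three *terminals* and $k$ *inner vertices*. It contains:

- $N$ copies of the hyperedge on the inner vertices;
- $4KN$ edges between each pair of inner vertices;
- $NP_{ji}$ edges between inner vertex $j$ and terminal $i$.

If the terminals are held at $t\in\mathbb R^3$, the energy is minimized by the inner values $F(Pt)$, where
$$F(w)=\arg\min_z\ \|z-w\|^2+\tilde Q(z).$$
The proximal map $F$ is $1$-Lipschitz. It satisfies $F(cw+c'\mathbf 1)=cF(w)+c'\mathbf 1$ and $\mathbf 1^TF(w)=\mathbf 1^Tw$. The current arriving at terminal 3 is
$$J(t)=N\langle P_3,\,F(Pt)-t_3\mathbf 1\rangle .$$
This function is Lipschitz, homogeneous, and unchanged by adding a constant to $t$. Put $J_+=J(e_1)+J(e_2)$ and $J_-=-J(e_3)$.

**Lemma 3.2.** *There is a choice of $P$, with all entries at least $1/6$, for which $J_+>J_-\ge0$.*

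*Proof.* For vectors with $w_1+w_2+w_3=0$, let $\Theta=F(w_1)+F(w_2)+F(w_3)$. Suppose that $\langle w_3,\Theta\rangle=0$ for all such triples. The triple $(u+cv,-u,-cv)$ then gives
$$\langle v,F(u+cv)\rangle=\langle v,F(u)\rangle+c\langle v,F(v)\rangle .$$
We have $F=\nabla E$, where $E$ is the convex conjugate of $\frac12(\|\cdot\|^2+\tilde Q)$, and $\langle v,F(v)\rangle=2E(v)$. Integrating over $c\in[0,1]$ yields
$$E(u+v)-E(u)-E(v)=\langle v,F(u)\rangle .$$
The left side is symmetric in $u,v$ and the right side is linear in $v$, so both are bilinear. Hence $E$ is a positive definite quadratic form. Its conjugate is then quadratic, and so is $Q$, a contradiction.

So $\langle w_3,\Theta\rangle\ne0$ for some triple. The three numbers $\langle w_i,\Theta\rangle$ sum to zero, so after relabeling $\langle w_3,\Theta\rangle>0$. By continuity and scaling, we may take the $w_i$ rational with entries of absolute value at most $1/6$. Set $P_i=\frac13\mathbf 1+w_i$. Since $\mathbf 1^T\Theta=0$,
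$$J_+-J_-=N\Big\langle P_3,\ \sum_iF(P_i)-\mathbf 1\Big\rangle=N\langle w_3,\Theta\rangle>0 .$$
Finally, $\langle P_3,F(P_3)\rangle\le\|P_3\|^2\le\langle P_3,\mathbf 1\rangle$, so $J_-\ge0$. ∎

### 3.3 The hypergraph

Fix such a valve and a positive integer $a$ with
$$aJ_+-(a+1)J_-\ge2. \tag{4}$$
We use two large even constants, $r$ and then $D$, which are chosen in Appendix A. Put $\lambda=3/\sqrt r$ and $q=r(r-1)$. We require $\lambda\le1/(192a)$. Constants in $O(\cdot)$ depend only on $Q$.

**The cluster.** Let $L\ge1$ and let $Z$ be an $r$-expander. For $0\le\ell\le L$, let
$$B_\ell=[a]^\ell\times[a+1]^{L-\ell},\qquad T_\ell=B_\ell\times Z .$$
The elements of $T_\ell$ are the terminals of *level* $\ell$. Call $\omega\in B_\ell$ and $\omega'\in B_{\ell+1}$ adjacent if they agree outside coordinate $\ell+1$. For each adjacent pair, and each ordered path $z_1z_3z_2$ in $Z$ with $z_1\ne z_2$, attach a valve whose terminals $1,2,3$ are
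$$(\omega,z_1),\quad(\omega,z_2),\quad(\omega',z_3).$$

A terminal below level $L$ is terminal 1 of $aq$ valves and terminal 2 of $aq$ valves. A terminal above level $0$ is terminal 3 of $(a+1)q$ valves. The cluster $S$ consists of all terminals and inner vertices.

**The outside.** Let $O$ be a $D$-expander on $|S|D^{2\varrho+1}$ vertices, where the integer $\varrho$ is a large constant multiple of $\lceil\log|S|\rceil$. Greedily choose a *port* in $O$ for each terminal in $T_L$, so that ports are at distance more than $2\varrho$ from each other in $O$. Join each terminal in $T_L$ to its port by $q$ edges. Let $V=S\cup O$.

Degrees in $S$ are at most a constant $\Delta\ge q$ that does not depend on $D$. We require $D\ge10\Delta$, so all degrees are at most $2D$. The hypergraph is connected. With $s=\lceil\lambda|Z|\rceil$, we have
$$\phi(S)\le\frac{q|T_L|}{q|T_0|}=\Big(\frac a{a+1}\Big)^L,\qquad 2^L\le|S|\le e^{O(L)}s. \tag{5}$$

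**Lemma 3.3.** *Let $X$ be a set of fewer than $s$ terminals. At most $16a\lambda q\,|X\cap(T_\ell\cup T_{\ell+1})|$ valves between levels $\ell$ and $\ell+1$ have two or more terminals in $X$.*

*Proof.* Let $X_\omega=\{z:(\omega,z)\in X\}$, so that $|X_\omega|\le\lambda|Z|$. Consider $Y,Y'\subseteq Z$ of size at most $\lambda|Z|$. By (3), the number of two-edge paths with two prescribed positions in $Y$ and $Y'$ is at most
$$r^2\Big(\frac{|Y||Y'|}{|Z|}+\lambda\sqrt{|Y||Y'|}\Big)\le\lambda r^2(|Y|+|Y'|).$$
Summing over the three pairs of positions, an adjacent pair $(\omega,\omega')$ contributes at most $4\lambda r^2(|X_\omega|+|X_{\omega'}|)$ valves. Each word lies in at most $2a$ adjacent pairs between these levels, and $r^2\le2q$. ∎

**Lemma 3.4.** *Let $|V\setminus U|\ge2|S|$. Suppose that $|U\cap O|>|S|$, or that $U$ contains fewer than $s$ terminals. Then at least $c\min\{|U|,|V\setminus U|\}$ edges leave $U$, for a constant $c>0$.*

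*Proof.* By (3), at least $\frac D4\min\{|U\cap O|,|O\setminus U|\}$ edges of $O$ are cut. If $|U\cap O|>|S|$, then $O$ contains at least half of $U$ and at least half of $V\setminus U$, and we are done.

Otherwise the cut is at least $|U\cap O|$. Let $X$ be the set of terminals in $U$. Each terminal lies in at least $q$ valves. By Lemma 3.3, at least $(1-96a\lambda)q|X|\ge q|X|/2$ valves have exactly one terminal in $X$, and each of them contains a cut edge. Valves meeting $X$ have $O(|X|)$ inner vertices in total. Every other valve with an inner vertex in $U$ contains a cut edge. ∎

## 4 Local Conductance Lower Bounds

By Lemma 3.4, a sweep can succeed only if it collects $s$ terminals before it collects more than $|S|$ outside vertices. Our main theorem says that this requires a large seed set.

**Theorem 4.1.** *For every nonlinear hyperedge energy $Q$ there are constants $C,c>0$ with the following property. For all $0<\phi_*\le1/2$ and $n\ge1$, there is a connected $Q$-hypergraph of maximum degree at most $C$ with a set $S$ satisfying*
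$$\phi(S)\le\phi_*,\qquad n\le|S|\le n\phi_*^{-C},\qquad |S|^2\le|V|\le|S|^C .$$
*In this hypergraph, for every seed vector $b$ with $|R|\le\phi_*^{C}|S|$ and all $\gamma,\mu\ge0$, every sweep set $U$ of every diffusion has*
$$\phi(U)\ge c,$$
*provided that $|U|\le|V|-2|S|$.*

The proof is in Appendix A. The proviso excludes only sweeps that have covered almost the whole hypergraph. For fixed $\phi_*$, the theorem says that the number of seeds must grow linearly with the cluster. Taking $n=\lceil\phi_*^{-C}\rceil$ gives the single-seed case.

**Corollary 4.2.** *For every nonlinear $Q$ there are arbitrarily large bounded-degree $Q$-hypergraphs with a set $S$ of conductance $|V|^{-\Omega(1)}$, in which every sweep set of volume at most $0.99M$ of every single-seed diffusion has conductance $\Omega(1)$.*

We now return to the assumption in [14, §4]. For LHQD with $\kappa=0$, define the *leakage* of a seed set $R$ as $\sum_{u\notin S}d_ux_u/\mathrm{vol}(R)$. A seed distribution is good with constant $c_*$ if its expected leakage is at most $c_*$ times the leakage of $R=S$. The guarantee in [14] requires $c_*\le\gamma/(8\phi(S))$. It gives conductance of order $\sqrt{\gamma\log\mathrm{vol}(S)}$ when hyperedges are bounded, so it is informative only for $\gamma=O(1/\log\mathrm{vol}(S))$.

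**Corollary 4.3.** *Let $k=3$ and $Q=Q_\delta$. There is a constant $c>0$ such that the following holds in all large hypergraphs of Corollary 4.2. If $0<\gamma\le c/\log|S|$, then every single seed has leakage at least $1/2$, and every good seed distribution has $c_*\ge\gamma/(2\phi(S))$.*

Energies built from cardinality-based splitting functions are invariant under permutations of the hyperedge. For invariant energies we obtain a complete classification.

**Theorem 4.4.** *Let $Q\ne0$ be a permutation-invariant hyperedge energy. The following are equivalent.*

1. *For every connected $Q$-hypergraph and every nonempty $S$ with $\mathrm{vol}(S)\le M/8$, some diffusion from a single seed in $S$ has a sweep set of volume at most $M/2$ and conductance $O\big(\sqrt{\phi(S)\log(2\,\mathrm{vol}(S))}\big)$.*
2. *$Q$ is a multiple of the clique energy $\sum_{i<j}(z_i-z_j)^2$.*

Both statements are proved in Appendix B. The implication from 2 to 1 is the classical graph result [2, 3].

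## 5 Directly Related Work

Li, He and Milenkovic [13] and Liu et al. [14] prove single-seed guarantees under a sampling assumption. Takai et al. [16, Theorem 11] use an averaging condition for the same purpose, and Ameranis et al. [1] make an analogous assumption for heat diffusion. Our results do not contradict these conditional theorems. They show that for PageRank the conditions cannot be dropped.

Theorems 5 and 9 in the arXiv version of [16] are stated without the averaging condition, and they are incompatible with Corollary 4.2. The proof of Theorem 9 there does use the condition. The proof of Theorem 5 uses Proposition 3, which bounds the PageRank of every non-seed vertex by its stationary mass. That bound fails for a neighbor of the seed on a long cycle.

Fountoulakis, Li and Yang [7] assume overlap instead. If $R\subseteq S$ has an $\alpha$ fraction of the volume of $S$, hyper-flow diffusion finds conductance $O(\sqrt{\phi(S)}/\alpha)$. Theorem 4.1 shows that some power of $1/\alpha$ is needed even for the best seed set of each size.

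Lower bounds for sweeps of linear operators [9, 10] stay within the range allowed by Cheeger's inequality. In Corollary 4.2 no Cheeger-type relation survives.

Our construction is closest in spirit to those of Benjamini [4] and of Ding and Peres [6], in which bounded changes of conductance redirect a random walk. There the changes are chosen by the designer. Here one fixed hypergraph produces them in response to every small seed set. The failure of reciprocity in nonlinear circuits is classical, and testing an equation against a power of its solution (Appendix A.3) is Moser's method [15].

## 6 Large Seed Sets

For LHQD, a seed fraction much larger than $\phi(S)$ is enough to find a set of small conductance. Together with Theorem 4.1, this places the worst-case threshold at $\phi^{\Theta(1)}$. We follow the Rayleigh quotient approach of [7]. In this section hyperedges have arbitrary sizes, with penalties $\min\{|A|,|e\setminus A|,\delta_e\}$ and $\delta_e\ge1$. The energy is $\mathcal Q=\sum_eQ_{\delta_e}$, normalized as in [14].

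**Proposition 6.1.** *Let $\mathrm{vol}(S)\le M/4$ and $\phi(S)>0$. Let $R\subseteq S$ have volume $\alpha\,\mathrm{vol}(S)>0$. Then LHQD with $\gamma=\phi(S)$ and $\kappa=\alpha/2$ has a sweep set of volume at most $2\,\mathrm{vol}(S)$ and conductance at most $7\sqrt{\phi(S)/\alpha}$.*

*Proof.* The solution $x$ minimizes $\frac12\mathcal N-\Lambda$ over $x\ge0$, where
$$\mathcal N(x)=\mathcal Q(x)+\gamma\|x\|_d^2,\qquad \Lambda(x)=\gamma\sum_ud_u(1_R(u)-\kappa)x_u .$$
Replacing $x$ by $(x-t)_+$ for small $t>0$ does not increase $\mathcal N$. Hence $\Lambda(1_\Omega)\ge0$, which gives $\mathrm{vol}(\Omega)\le2\,\mathrm{vol}(S)$.

Optimality under scaling gives $\mathcal N(x)=\Lambda(x)$. Since $\mathcal Q(1_S)\le\mathrm{cut}(S)$, comparison with multiples of $1_S$ gives
$$\mathcal N(x)\ge\Lambda(1_S)^2/\mathcal N(1_S)\ge\gamma\alpha^2\mathrm{vol}(S)/8 .$$
By Cauchy–Schwarz, $\mathcal N(x)^2=\Lambda(x)^2\le\gamma^2\alpha\,\mathrm{vol}(S)\|x\|_d^2$. Dividing, we get $\mathcal Q(x)\le\mathcal N(x)\le(8\gamma/\alpha)\|x\|_d^2$.

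Sort the values on a hyperedge as $z_1\ge\dots\ge z_m$. For $i\le m/2$, put $i'=m+1-i$ and $\beta_i=\min\{i,\delta_e\}-\min\{i-1,\delta_e\}$. This hyperedge contributes $\sum_i\beta_i(z_i^2-z_{i'}^2)$ to $\int_0^\infty\mathrm{cut}(\{x^2>t\})\,dt$. We have $\beta_i\le1$, $\sum_i\beta_i\le\delta_e$, and
$$z_i-z_{i'}\le(z_i-x_a)_++(x_a-x_b)_++(x_b-z_{i'})_+ .$$
Therefore $\sum_i\beta_i(z_i-z_{i'})^2\le3Q_{\delta_e}(z)$ and $\sum_i\beta_i(z_i+z_{i'})^2\le2\|z\|^2$. By Cauchy–Schwarz the integral is at most $\sqrt{6\mathcal Q(x)}\,\|x\|_d$. Since $\int_0^\infty\mathrm{vol}(\{x^2>t\})\,dt=\|x\|_d^2$, some level set has conductance at most $\sqrt{48\gamma/\alpha}$. ∎

## 7 Discussion

Diffusions are often preferred to flow-based refinement because they can grow a small seed set. In the worst case, nonlinear diffusions of the form (1) lose this advantage. Our constants are large, and the results do not conflict with the good performance reported on data [7, 14]. They show that an explanation of that performance must use more about the cluster than its conductance.

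We have not determined the best exponent $C$ in Theorem 4.1. Our proof also does not cover nonlinear heat flow [1, 12] or the $p$-norm objectives of [14].

## A Proof of Theorem 4.1

We work in the hypergraph of §3.3. Let $x\ge0$ satisfy (2), with $1\le|R|\le|S|$.

**Linearization.** By Lemma 3.1, $g=\mathcal Lx$ for a graph Laplacian $\mathcal L$ that depends on $x$. Its conductances satisfy $c_{uv}\ge1$ for adjacent vertices and $\sum_vc_{uv}\le2d_u$. Except between inner vertices, $c_{uv}$ is the number of edges joining $u$ and $v$. Put
$$\nu=\frac{\mu+\gamma\min x}{1+\gamma},\qquad y=x-\min x+\nu .$$
Then $g=\mathcal Ly$, $\min y=\nu$ and $\sigma_u=\gamma y_u+\nu$. Outside $\Omega$, the vector $y$ takes its minimum value, so $(\mathcal Ly)_u\le0$ there. With (2), this gives
$$b_u-2d_u\sigma_u\le(\mathcal Ly)_u\le b_u-d_u\sigma_u1_\Omega(u). \tag{6}$$
The left inequality implies
$$b_u+\sum_vc_{uv}y_v\le4(1+\gamma)d_uy_u . \tag{7}$$
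In particular $y>0$. Put $A=4(1+\gamma)\Delta$ and $A_O=8(1+\gamma)D$. Adjacent vertices satisfy $y_v\le A_Oy_u$, and they satisfy $y_v\le Ay_u$ if $u\in S$.

**Constants.** We first choose $0<\varepsilon\le1/2$ small and then $r$ large, as required in §A.3. Those requirements involve only the valve and $a$. This fixes $\Delta$. Define $p\in(0,1)$ by
$$(8\Delta)^{2(1-p)}=1+\varepsilon^2\quad\text{if }\gamma\le1,\qquad A^{1-p}=1+\gamma/4\quad\text{if }\gamma>1 .$$
In the second case $A^p\le16\Delta$ and $A^{1-p}\ge5/4$. So in both cases $(1+\gamma)^p\le16\Delta$ and $p\le p_1$, for some $p_1<1$ independent of $\gamma$ and $D$.

Put $\vartheta=(1+p_1)/2$ and $\Gamma=D/10$. Choose $D\ge10\Delta$ so large that $16\Delta(8D)^{p_1}\le\Gamma^\vartheta$. Then
$$A_O^{\,p}\le\Gamma^\vartheta\qquad\text{for all }\gamma\ge0. \tag{8}$$

**The critical level.** Suppose some sweep set contains at least $s$ terminals and at most $|S|$ vertices of $O$. Let $\tau$ be the value of $y$ at the $s$-th terminal of the sweep. Then:

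- fewer than $s$ terminals, and at most $|S|$ vertices of $O$, have $y>\tau$;
- at least $s$ terminals in $\Omega$ have $y\ge\tau$.

Call a valve *dirty* if one of its inner vertices is a seed. Call a port *dirty* if a seed in $O$ lies within distance $\varrho$ of it in $O$. The other valves and ports are *clean*. Let $R'\subseteq S$ consist of the seeds in $S$, the terminals of dirty valves, and the terminals attached to dirty ports. Then $|R'|\le4|R|$.

The following three lemmas hold under the supposition above.

**Lemma A.1.** *For nonempty $X\subseteq V$ with $|X|\le|S|$,*
$$\big(\min\nolimits_Xy/\tau\big)^p\le e^{O(L)}(|S|/|X|)^\vartheta .$$
*Moreover, $\max y\le\tau(2+2\gamma)^{O(\log|S|)}$. The constants do not depend on $\varrho$.*

**Lemma A.2.** *If $z$ is a clean port with terminal $u$, then $y_z\le\max\{\nu,\ y_u/2+\tau/|S|\}$. Consequently,*
$$y_u-y_z\ge\tfrac12(y_u-\nu)-\tau/|S|,\qquad\text{and}\qquad y_u-y_z\ge\tfrac12(y_u-\tau)\ \text{ if }y_u\ge\tau .$$

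**Lemma A.3.** *We have $s\le e^{O(L)}\big(|R|+\sum_{u\in R'}(y_u/\tau)^p\big)$.*

**Proof of Theorem 4.1.** Apply Lemma A.1 to the $j$ highest vertices of $R'$, for each $j$. Since $\vartheta<1$,
$$\sum_{u\in R'}(y_u/\tau)^p\le e^{O(L)}\sum_{j\le4|R|}(|S|/j)^\vartheta\le e^{O(L)}|S|^\vartheta|R|^{1-\vartheta}.$$
Lemma A.3 and (5) now give $|S|\le e^{O(L)}|S|^\vartheta|R|^{1-\vartheta}$. Hence $|R|\ge e^{-O(L)}|S|$.

Take $L=\lceil\log(1/\phi_*)/\log(1+1/a)\rceil$, and let $|Z|$ be the larger of $\lceil n\rceil$ and a sufficiently large constant. The bounds on $\phi(S)$, $|S|$ and $|V|$ follow from §3.3. If $C$ is large and $|R|\le\phi_*^C|S|$, the supposition is impossible. Every sweep set $U$ with $|V\setminus U|\ge2|S|$ is then covered by Lemma 3.4. Degrees are bounded, so $\phi(U)\ge c$. ∎

### A.1 Proof of Lemma A.1

Every vertex of $S$ reaches a port in at most $2L+2$ steps by climbing the levels. Each port is reached in this way from fewer than $\Delta^{2L+2}\le\Gamma^{2L+2}$ vertices. So at least $|X|\Gamma^{-2L-2}$ vertices of $O$ lie within distance $2L+2$ of $X$.

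Let $\Pi$ be the walk matrix of $O$, and let $Y\subseteq O$ be nonempty with $|Y|\le|S|\le|O|/D$. By Cauchy–Schwarz and (3), the number of neighbors of $Y$ is at least
$$\frac{|Y|^2}{\|\Pi1_Y\|^2}\ge\frac{|Y|}{|Y|/|O|+9/D}\ge\Gamma|Y| .$$
This is Tanner's bound; see [11].

Therefore more than $|S|$ vertices of $O$ lie within distance $j=4L+5+\log_\Gamma(|S|/|X|)$ of $X$. One of them has $y\le\tau$, so $\min_Xy\le A_O^{\,j}\tau$. The first claim follows from (8). For the second, take $|X|=1$ and use $L\le\log_2|S|$. ∎

### A.2 Proof of Lemma A.2

Every set $U$ of volume at most $M/2$ has at least $c\,\mathrm{vol}(U)/|S|$ edges leaving it. This follows from connectivity if $|U|\le2|S|$, and from Lemma 3.4 otherwise. Cheeger's inequality [5] then gives
$$w^T\mathcal Lw\ge\eta\|w\|_d^2,\qquad\eta=c'|S|^{-2},$$
for every $w\ge0$ whose support has volume at most $M/2$.

Let $f=y-\nu$ and $B=\sum_ub_u$. Let $m$ be a median of $f$ with respect to volume. For $w^+=(f-m)_+$, inequality (6) gives
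$$\eta\|w^+\|_d^2\le(w^+)^T\mathcal Ly\le B\|w^+\|_d .$$
So $\|w^+\|_d\le B/\eta$.

Next we bound $m$, assuming $m>0$. Let $\bar\sigma=\gamma(m+\nu)+\nu$. Summing (6) over $V$ gives $\sum_{u\in\Omega}d_u\sigma_u\le B$. The set $\{f\ge m\}\subseteq\Omega$ has volume at least $M/2$, so $\bar\sigma\le2B/M$. For $w^-=(m-f)_+$, inequality (6) gives
$$\eta\|w^-\|_d^2\le-(w^-)^T\mathcal Ly\le2\bar\sigma\sqrt M\,\|w^-\|_d .$$
Since $\min f=0$, we conclude that $m\le\|w^-\|_d\le4B/(\eta\sqrt M)$.

We have $M\ge|O|\ge4^\varrho$ and $3/\sqrt D\le1/2$. By (3), each row of $\Pi^\varrho$ has Euclidean norm at most $2^{1-\varrho}$. Since $f\le m+w^+$,
$$(\Pi^\varrho f)_z\le 6\cdot2^{-\varrho}B/\eta. \tag{9}$$

The ball of radius $\varrho$ about $z$ in $O$ contains no seed and no other port. For $v\in\Omega$ in this ball, (6) gives
$$(1+\gamma)y_v=f_v+\sigma_v\le(\Pi f)_v+\tfrac qD\,y_u1_{v=z}.$$
The right side also bounds $(1+\gamma)f_v$ throughout the ball, because $f\le y$ and $f=0$ outside $\Omega$.

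If $z\notin\Omega$, then $y_z=\nu$. Otherwise we iterate the inequality $\varrho$ times to get
$$y_z\le\frac qD\,y_u\sum_{t<\varrho}\Pi^t(z,z)+(1+\gamma)^{-\varrho}(\Pi^\varrho f)_z .$$
The sum is at most $3$ by (3), so the first term is at most $y_u/2$. By (7) and Lemma A.1,
$$B\le|S|A_O\max y\le\tau(2+2\gamma)^{O(\log|S|)}.$$
By (9), the second term is therefore at most $\tau(2+2\gamma)^{O(\log|S|)-\varrho}$. This is at most $\tau/|S|$ by the choice of $\varrho$. The two consequences follow from $0\le\nu\le\min\{\tau,y_u\}$. ∎

### A.3 Proof of Lemma A.3

**The case $\gamma>1$.** Let $X=\{u\in S\cap\Omega:y_u\ge\tau\}$ and $\chi_u=y_u^{p-1}1_X(u)$. By (6),
$$\gamma\sum_{u\in X}d_uy_u^p+\chi^T\mathcal Ly\le\chi^Tb .$$
An adjacent pair $u,v\in S$ with $y_u>y_v$ contributes $c_{uv}(y_u-y_v)(\chi_u-\chi_v)$ to $\chi^T\mathcal Ly$. This is negative only if $v\in X$. In that case $u\in X$ as well, and the contribution is at least
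$$-c_{uv}(A^{1-p}-1)y_u^p=-\tfrac\gamma4c_{uv}y_u^p .$$
These pairs therefore contribute at least $-\frac\gamma2\sum_Xd_uy_u^p$ in total.

Edges to clean ports contribute nonnegatively, by Lemma A.2. By (7), the edges to dirty ports and the term $\chi^Tb$ are $O(\gamma)\sum_{R'}y_u^p$ in absolute value. Hence $s\tau^p\le\sum_Xy_u^p=O(\sum_{R'}y_u^p)$, as required.

**The case $\gamma\le1$.** Here we use the bias of the valves. The symbol $C_0$ denotes constants that depend only on the valve and $a$. For a terminal $u$ of level $\ell$, put
$$h_u=h_\ell=(1-\varepsilon)^\ell,\qquad\chi_u=h_u\,y_u^{p-1}1_{y_u>\tau},\qquad G_u=y_u^{p-1}(y_u-\tau)_+ .$$
Note that $G_u$ is nondecreasing in $y_u$.

*Step 1: currents in a clean valve.* Let $t\in\mathbb R^3$ and $z\in\mathbb R^k$ be the values of $y$ on the terminals and inner vertices. Name the terminal indices so that $t_{\rm hi}\ge t_{\rm mid}\ge t_{\rm lo}$. By Lemma 3.1 and (6),
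$$(\mathrm{Id}+\mathcal L')z=Pt-\xi\quad\text{with }\xi\ge0,$$
where $\mathcal L'z$ is a subgradient of $\frac12\tilde Q$ at $z$. Thus $z=F(Pt-\xi)$.

Let $z^0=(\mathrm{Id}+\mathcal L')^{-1}Pt$. The inverse is doubly stochastic. So $z\le z^0$, and each $z^0_j$ is a convex combination of the $t_i$ with weights at least $1/6$. In particular $z\le t_{\rm hi}$. By (6) we then have $\|\xi\|\le C_0\sigma_{\rm hi}$, and so $\|z^0-F(Pt)\|\le2\|\xi\|\le C_0\sigma_{\rm hi}$.

The current from terminal $i$ into the valve is at least $I_i=N\sum_jP_{ji}(t_i-z^0_j)$. The preceding facts give
$$\begin{gathered}\sum_iI_i=0,\qquad|I_i|\le C_0\,\mathrm{osc}(t),\qquad|I_3+J(t)|\le C_0\sigma_{\rm hi},\\ I_{\rm hi}\ge\mathrm{osc}(t)/6,\qquad I_{\rm lo}\le-\mathrm{osc}(t)/6 .\end{gathered}\tag{10}$$

*Step 2: the contribution of a clean valve.* For any valve, define
$$\Phi=\sum_{i=1}^3\chi_i\big(\sigma_i+\text{current from terminal }i\text{ into the valve}\big).$$
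We claim that, for small $\varepsilon$, a clean valve between levels $\ell$ and $\ell+1$ satisfies
$$\Phi\ge\varepsilon h_\ell\Big[\sum_iJ(e_i)G_i-C_0\varepsilon G_{\rm hi}-C_0G_{\rm mid}\Big]. \tag{11}$$
If $t_{\rm hi}\le\tau$, both sides vanish. Otherwise put $H=h_\ell\,t_{\rm hi}^{p-1}$. The terminals are at distance two from each other, so (7) and the choice of $p$ give $1\le(t_i/t_{\rm hi})^{p-1}\le1+\varepsilon^2$.

Suppose first that $t_{\rm lo}\le\tau$. Each terminal above $\tau$ has $|\chi_i/H-1|\le\varepsilon$. By (10), the $I_i$ of these terminals sum to at least $\mathrm{osc}(t)/6$. Since $\mathrm{osc}(t)\ge t_{\rm hi}-\tau$,
$$\Phi\ge H(1/6-C_0\varepsilon)\,\mathrm{osc}(t)\ge h_\ell G_{\rm hi}/12 .$$
The right side of (11) is at most $C_0\varepsilon h_\ell G_{\rm hi}$, so (11) holds.

Suppose now that $t_{\rm lo}>\tau$. Then $\chi/H$ is within $\varepsilon^2$ of $(1,1,1-\varepsilon)$ in each coordinate. By (10),
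$$\Phi\ge H\big[-\varepsilon I_3-C_0\varepsilon^2\mathrm{osc}(t)+\sigma_{\rm hi}/2\big]\ge\varepsilon H\big[J(t)-C_0\varepsilon\,\mathrm{osc}(t)\big].$$
Here $\mathrm{osc}(t)\le t_{\rm hi}-\tau$. Since $J$ is Lipschitz and homogeneous,
$$J(t)=J(t-\tau\mathbf 1)\ge(t_{\rm hi}-\tau)J(e_{\rm hi})-C_0(t_{\rm mid}-\tau).$$
Finally, $t_{\rm hi}^{p-1}(t_{\rm mid}-\tau)\le G_{\rm mid}$ and $G_{\rm lo}\le G_{\rm mid}$. This proves (11).

*Step 3: summing over valves.* A terminal with $\chi_u>0$ lies in $\Omega$, and it belongs to at most $d_u$ valves. Multiplying (6) by $\chi_u$ and summing gives
$$\sum_{\text{valves}}\Phi+q\sum_{u\in T_L}\chi_u(y_u-y_{\mathrm{port}(u)})\le\sum_u\chi_ub_u .$$
We apply (11) to every valve, and the bound $\chi_u(y_u-y_{\mathrm{port}(u)})\ge h_uG_u/2$ from Lemma A.2 to every port. At dirty valves and ports these bounds may fail. By (7), the total error is $O(\sum_{R'}y_u^p)$, and so is the right side.

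Collect the terms $J(e_i)G_i$ and the port terms. The coefficient of $\varepsilon q\,h_uG_u$ is
$$\begin{cases}aJ_+&\text{on level }0,\\[2pt] aJ_+-(a+1)J_-/(1-\varepsilon)&\text{on levels }1,\dots,L-1,\\[2pt] 1/(2\varepsilon)-(a+1)J_-/(1-\varepsilon)&\text{on level }L.\end{cases}$$
By (4), each coefficient is at least $1$ when $\varepsilon$ is small.

Let $W=\sum_uh_uG_u$. Each terminal lies in at most $4aq$ valves, so $\sum_{\text{valves}}h_\ell G_{\rm hi}\le8aqW$. For $c\ge0$, the set $\{u:G_u>c\}$ has fewer than $s$ terminals. Applying Lemma 3.3 to it and integrating over $c$ gives $\sum_{\text{valves}}h_\ell G_{\rm mid}\le48a\lambda qW$. Therefore
$$\varepsilon q\,(1-C_0\varepsilon-C_0\lambda)\,W\le O\Big(\sum_{u\in R'}y_u^p\Big).$$
We choose $\varepsilon$ and $r$ so that the factor in parentheses on the left is at least $1/2$. If $y_u>2\tau$, then $G_u\ge\tau^p/2$. Hence
$$\#\{\text{terminals with }y>2\tau\}\le e^{O(L)}\sum_{u\in R'}(y_u/\tau)^p. \tag{12}$$

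*Step 4: from level $2\tau$ to level $\tau$.* Let $Y=R'\cup\{u\in S:y_u>2\tau\}$. By Step 1, an inner vertex above $2\tau$ lies in a dirty valve or in a valve with a terminal above $2\tau$. In view of (12), it remains to prove that $s\le e^{O(L)}(|Y|+1)$.

Sum (6) over $S\setminus Y$, which contains no seeds. By (7), the current entering this set from $Y$ is $O(\tau|Y|)$. All ports attached to $S\setminus Y$ are clean. So Lemma A.2 gives
$$\nu\,|(\Omega\cap S)\setminus Y|+\frac12\sum_{u\in T_L\setminus Y}(y_u-\nu)=O\big(\tau(|Y|+1)\big). \tag{13}$$

Let $\theta=(8\Delta)^{-2L-1}$. There are $s$ terminals in $\Omega$ with $y\ge\tau$, and each reaches $T_L$ within $2L$ steps inside $S$. By (7), at least $\theta s$ terminals of $T_L$ have $y\ge\theta\tau$.

If $|Y|\ge\theta s/2$, we are done. Otherwise the left side of (13) is at least $\theta^2\tau s/8$. Its first term gives this bound when $\nu\ge\theta\tau/2$, and its second term does when $\nu<\theta\tau/2$. Thus $s\le e^{O(L)}(|Y|+1)$. ∎

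## B Proofs of Corollary 4.3 and Theorem 4.4

We use a version of the sharp-drop argument of Andersen and Chung [2].

**Lemma B.1.** *Let $\mathcal L$ be a graph Laplacian with $\sum_vc_{uv}\le K'd_u$, where $K'\ge1$. Let $\gamma>0$, and let $x$ solve $\mathcal Lx+\gamma\,\mathrm{diag}(d)x=\gamma1_v$. Suppose that, in a decreasing order of $x$, every prefix $U$ of volume at most $M/2$ has outgoing conductances summing to at least $\psi\,\mathrm{vol}(U)$, where $0<\psi\le1$. Then every nonempty $S$ satisfies*
$$\sum_{u\in S}d_ux_u\le O\big(K'\gamma\psi^{-2}\log(2\,\mathrm{vol}(S))\big)+2\,\mathrm{vol}(S)/M .$$

*Proof.* We have $x\ge0$ and $d^Tx=1$. For $0<t\le M$, let $U$ be the shortest prefix of volume at least $t$, and let $\zeta(t)$ be the least value of $x$ on $U$. If $\mathrm{vol}(U)>M/2$, then $\zeta(t)\le2/M$.

Otherwise put $t'=(1+\psi/(2K'))t$. The vertices outside $U$ with value above $\zeta(t')$ have volume at most $\psi t/(2K')$. So conductances summing to at least $\psi t/2$ join $U$ to vertices of value at most $\zeta(t')$. The current leaving $U$ is at most $\gamma$, and hence $\zeta(t)-\zeta(t')\le2\gamma/(\psi t)$.

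Iterating gives $\zeta(t)\le O(K'\gamma/(\psi^2t))+2/M$. The function $\zeta$ is constant on $(0,1]$, and $\sum_{u\in S}d_ux_u\le\int_0^{\mathrm{vol}(S)}\zeta(t)\,dt$. ∎

**Proof of Corollary 4.3.** With $\kappa=0$, the solution is positive by (7). After scaling to unit mass, it solves the linear system of Lemma B.1 for the Laplacian of Appendix A, with $\gamma$ multiplied by $2+1/\delta$. The proof of Theorem 4.1 counts only edges, so it supplies a constant $\psi$. The mass in $S$ is therefore $O(\gamma\log|S|+1/|S|)\le1/2$.

When $R=S$, the solution lies in $[0,1]^V$. Only edges leave $S$, so the outgoing current $\gamma\sum_{u\notin S}d_ux_u$ is at most $\mathrm{cut}(S)$. The leakage is then at most $\phi(S)/\gamma$, which gives the bound on $c_*$. ∎

**Proof of Theorem 4.4.** If statement 1 holds, then $Q$ is a quadratic form by Corollary 4.2. A permutation-invariant quadratic form that vanishes on constants is a multiple of the clique energy.

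Conversely, for the clique energy, (1) with $\mu=0$ and $\gamma>0$ is a linear system on a fixed graph. The cuts of this graph are within constant factors of the hypergraph cuts. Average the solutions for $b=\gamma1_v$ over $v\in S$, with weights $d_v/\mathrm{vol}(S)$. By linearity and the maximum principle, the average lies in $[0,1/\mathrm{vol}(S)]^V$. Its mass outside $S$ is thus $O(\phi(S)/\gamma)$, which is at most $1/4$ for a suitable $\gamma=O(\phi(S))$.

Some seed therefore keeps mass at least $3/4$ in $S$. Since $2\,\mathrm{vol}(S)/M\le1/4$, Lemma B.1 gives a sweep set of volume at most $M/2$ and conductance $O\big(\sqrt{\phi(S)\log(2\,\mathrm{vol}(S))}\big)$. ∎
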